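# THE COST OF SECOND-ORDER OPTIMALITY CONDITIONS FOR $C^1$ MULTIOBJECTIVE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how many evaluations a randomized method needs to reach a point satisfying, up to fixed small tolerances, the second-order necessary conditions given by approximate Hessians. Consider unconstrained problems in $n$ variables whose objectives are of class $C^1$, are bounded below and have a bounded Jacobian. We prove that the worst-case number is at least of order $\sqrt n/\log n$ and at most of order $n\log^3 n$. The lower bound holds even if each evaluation reveals the whole germ of the data, and it remains a positive power of $n$ for Jacobians that are Hölder continuous of any exponent less than one. The upper bound uses only values and Jacobians. It extends to constrained problems when approximate feasibility is accepted.

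*Mathematics Subject Classification.* 90C29, 90C30, 90C60, 49J52.

*Key words and phrases.* Second-order optimality condition, approximate Hessian, oracle complexity.

## 1. Introduction

Second-order optimality conditions do not require twice differentiable data. Hiriart-Urruty, Strodiot and Nguyen [8] obtained them for $C^{1,1}$ problems, and Jeyakumar and Luc [9] introduced approximate Hessians to handle the class $C^1$. Guerraggio, Luc and Minh [7] treated $C^1$ multiobjective problems, where approximate Hessians may be unbounded and their recession matrices enter the conditions. One would like to know whether points satisfying these conditions can be found, and at what cost.

For first-order conditions in the relaxed form of Goldstein [4], the randomized cost does not depend on the number $n$ of variables, even for Lipschitz data [3, 18]. For second-order conditions with Lipschitz gradient and Hessian, it is polylogarithmic in $n$ [10], and gradient methods cannot avoid a factor $\log n$ [16]. The work closest to ours concerns scalar $C^{1,1}$ functions. Lei, Pong, Yue, Zeng and Zhang [14] and Guan and So [5] recently gave algorithms for second-order versions of Goldstein's notion. The bound in [5], where weakly convex functions are also considered, is $\widetilde O(n^2\varepsilon^{-9}+n^3\varepsilon^{-7})$ for a common tolerance $\varepsilon$. Hardness for deterministic methods is studied in [6]. The exponential lower bounds of [11, 12] for Lipschitz functions concern other targets, namely proximity to nearly stationary points and near local minimality.

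This note treats $C^1$ data. Suppose the objectives are bounded below and their Jacobian is bounded and Hölder continuous of exponent $\alpha\in[0,1)$. The value $\alpha=0$ imposes no modulus of continuity. Let $Q_\alpha(n)$ be the number of evaluations a randomized method needs to satisfy the conditions of [7], without constraints, up to fixed small tolerances. We prove that, for large $n$,

$$c\,\frac{n^{(1-\alpha)/(2+2\alpha)}}{\log n}\ \le\ Q_\alpha(n)\ \le\ c'\,n\log^3n .$$

Thus a power of the dimension is unavoidable in every Hölder class below $C^{1,1}$, even with exact derivatives of all orders at hand. On the other hand, a nearly linear number of gradients suffices without any bound on second derivatives. For a scalar function and a common tolerance the upper bound is $\widetilde O(n\varepsilon^{-7})$, where a bound on the gradient replaces the Lipschitz constant of [5]. To our knowledge both estimates are new. We do not determine the exact exponent, and we claim no lower bound for $\alpha=1$.

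The lower bound rests on the median. It moves at unit speed when all its arguments are raised together, yet locally it depends on very few of them. This lets us hide a direction of uniformly negative curvature. The upper bound combines the online-learning approach of [3] and matrix exponential weights [1, 17] with an estimator of averaged Hessians obtained from a Lyapunov equation.

Section 2 defines the approximate conditions and relates them to [7]. The necessary and the sufficient numbers of evaluations are established in Sections 3 and 4. An example in Section 5 explains the use of averaged Hessians.

## 2. Approximate Hessians and stationary points

Vectors carry the Euclidean norm and matrices the operator norm. The open ball with center $x$ and radius $\delta$ is $B(x,\delta)$. The space $R^m$ is ordered by a closed convex pointed cone $C$ with nonempty interior and positive polar cone $C'$. Fix a unit vector $e\in\operatorname{int}C$ and put

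$$\Lambda:=\{\lambda\in C':\langle\lambda,e\rangle=1\},\qquad \kappa:=\max_{\lambda\in\Lambda}\|\lambda\|\ge1 .$$

The set $\Lambda$ is a compact convex base of $C'$. For $f:R^n\to R^m$ of class $C^1$, consider

$$\text{(P)}\qquad \min f(x),\quad x\in R^n .$$

Following [9], a closed set $\partial^2f(x)$ of $m\times n\times n$-matrices is an *approximate Hessian* of $f$ at $x$ if

$$\limsup_{t\downarrow0}\frac{\langle V,\nabla f(x+tu)-\nabla f(x)\rangle}{t}\le\sup_{M\in\partial^2f(x)}\langle V,M(u)\rangle$$

for all $u\in R^n$ and all $m\times n$-matrices $V$. A choice of such a set at every point is an *approximate Hessian map*.

Let $x_0$ be a local weakly efficient solution of (P), and let $\partial^2f$ be upper semicontinuous at $x_0$. Theorem 3.1 of [7] gives the following conditions.

(i) For each $v$ there is $\lambda\in\Lambda$ with $\langle\lambda,\nabla f(x_0)v\rangle\ge0$.

(ii) For each $u,v$ with $\nabla f(x_0)u=0$ there is $\lambda\in\Lambda$ such that either $\langle\lambda,\nabla f(x_0)v+M(u,u)\rangle\ge0$ for some $M\in\overline{\rm co}\,\partial^2f(x_0)$, or $\langle\lambda,M_*(u,u)\rangle\ge0$ for some nonzero $M_*$ in the recession cone $({\rm co}\,\partial^2f(x_0))_\infty$.

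We relax them as follows.

**Definition 2.1.** Let $\delta,\varepsilon>0$ and $\beta\ge0$. A point $x$ is *$(\delta,\varepsilon,\beta)$-stationary* for (P) if, for every approximate Hessian map $\partial^2f$ and all $u,v\in R^n$,

$$\sup\Big\{\langle\lambda,\nabla f(y)v+M(u,u)\rangle+\beta\|\nabla f(y)u\|^2\Big\}\ge-\varepsilon(\|u\|^2+\|v\|), \tag{1}$$

where the supremum is over $y\in B(x,\delta)$, $M\in\partial^2f(y)$ and $\lambda\in\Lambda$.

The term containing $\beta$ replaces the restriction $\nabla f(x_0)u=0$. A larger $\beta$ gives a weaker condition.

**Proposition 2.2.** *Let $x_k\to x_0$ be $(\delta_k,\varepsilon_k,\beta)$-stationary points, with $\beta$ fixed and $\delta_k,\varepsilon_k\to0$. Then* (i) *and* (ii) *hold for every approximate Hessian map that is upper semicontinuous at $x_0$.*

*Proof.* Taking $u=0$ in (1) and passing to the limit gives (i). Let $\nabla f(x_0)u=0$. By (1) and upper semicontinuity there are $\lambda_k\in\Lambda$ and $M_k\in\partial^2f(x_0)$ with

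$$\liminf_{k\to\infty}\langle\lambda_k,\nabla f(x_0)v+M_k(u,u)\rangle\ge0 .$$

We may assume that $\lambda_k$ converges. A cluster point of $\{M_k\}$ gives the first alternative of (ii). If there is none, a cluster point of $\{M_k/\|M_k\|\}$ gives the second. □

Our method will deliver one matrix that serves all directions. For $\varphi:R^n\to R$ of class $C^1$ and a smooth probability density $\rho$ with compact support, define the averaged gradient and the averaged Hessian by

$$p_\rho:=\int\rho\,\nabla\varphi,\qquad H_\rho:=\int\varphi\,\nabla^2\rho=-\int\nabla\varphi\,\nabla\rho^{T}.$$

**Definition 2.3.** A point $x$ is *strongly $(\delta,\varepsilon)$-stationary* for $\varphi$ if there is such a density, with support in $B(x,\delta)$, for which $\|p_\rho\|<\varepsilon$ and $H_\rho+\varepsilon I$ is positive definite.

For $\varphi$ of class $C^{1,1}$ one has $H_\rho=\int\rho\,\nabla^2\varphi$. This matrix belongs to the closed convex hull of the generalized Hessians of [8] over the ball.

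**Lemma 2.4.** *Let $F:R^n\to R^p$ be of class $C^1$, let $P:R^p\to R$ have a $\beta$-Lipschitz gradient, and set $\lambda(y):=\nabla P(F(y))$. If $x$ is strongly $(\delta,\varepsilon)$-stationary for $\varphi=P\circ F$, then*

$$\sup_{y\in B(x,\delta),\ M\in\partial^2F(y)}\Big\{\langle\lambda(y),\nabla F(y)v+M(u,u)\rangle+\beta\|\nabla F(y)u\|^2\Big\}\ge-\varepsilon(\|u\|^2+\|v\|) \tag{2}$$

*for every approximate Hessian map $\partial^2F$ and all $u,v\in R^n$.*

*Proof.* We may assume that the supremum is a finite number $a$. For $y\in B(x,\delta)$, the upper right Dini derivative at $0$ of

$$t\mapsto\nabla\varphi(y+tu)u=\langle\lambda(y+tu),\nabla F(y+tu)u\rangle$$

is at most $\sup_M\langle\lambda(y),M(u,u)\rangle+\beta\|\nabla F(y)u\|^2\le a-\nabla\varphi(y)v$. A continuous function with nonpositive upper right Dini derivative is nonincreasing. Hence

$$\nabla\varphi(y+tu)u-\nabla\varphi(y)u\le\int_0^t\big(a-\nabla\varphi(y+su)v\big)\,ds$$

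for $y$ in the support of $\rho$ and small $t>0$. Multiply by $\rho(y)/t$, integrate, and let $t\downarrow0$. This gives $H_\rho(u,u)+\langle p_\rho,v\rangle\le a$, and (2) follows. □

We use the oracle model of [15]. A *local method* queries points one after another and finally outputs a point. At each query it receives the germ of the data at that point. Its choices may depend on all earlier answers and on a random seed.

For $0\le\alpha<1$, let $\mathcal F_\alpha$ be the class of $C^1$ maps $f:R^n\to R^m$ such that

$$\|\nabla f(x)\|\le1,\qquad\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^\alpha,\qquad f(x)\ge_C f(0)-e$$

for all $x\ne y$.

## 3. A necessary number of evaluations

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0\le\alpha<1$, $0<\delta,\varepsilon\le c_0$, $0\le\beta\le1/\varepsilon$, and let $n$ be sufficiently large in terms of $\alpha$. For every randomized local method making at most*

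$$c_0\,\frac{n^{(1-\alpha)/(2+2\alpha)}}{\log n}$$

*queries, there is $f\in\mathcal F_\alpha$ of class $C^\infty$ for which the output is $(\delta,\varepsilon,\beta)$-stationary with probability at most $1/10$.*

*Proof.* All constants implied by $O(\cdot)$ are absolute. Put $\theta:=30/\sqrt n\le1$. Let $N=4k+1$ be the largest integer of this form with

$$N\le c_1\theta^{-(1-\alpha)/(1+\alpha)},$$

where the absolute constant $c_1\le1$ is chosen in Step 3. Put $\omega:=\theta/N$. For large $n$ the number $N$ is large, and

$$N\theta\le c_1,\qquad N^{1+\alpha}\theta^{1-\alpha}\le1,\qquad N\ge\frac{c_1}{60}\,n^{(1-\alpha)/(2+2\alpha)}. \tag{3}$$

*Step 1. Two functions on $R^N$.* Let $y_{(1)}\le\dots\le y_{(N)}$ be the ordered coordinates of $y\in R^N$. Set $\operatorname{med}y:=y_{(2k+1)}$ and $w:=N^{-1/2}(1,\dots,1)$.

Fix a probability density on $R$ which is the square of a smooth function supported in $[-1,1]$. Its Fisher information is finite. Let $\zeta/\omega$ be a random vector of $R^N$ whose coordinates are independent with this density, and put

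$$\mu(y):=\mathbb E\operatorname{med}(y+\zeta).$$

The median is 1-Lipschitz for the maximum norm. So $\mu$ is smooth and

$$|\mu-\operatorname{med}|\le\omega,\qquad\mu(y+tw)=\mu(y)+t/\sqrt N,\qquad\|\nabla\mu\|\le1,\qquad\|\nabla^2\mu\|=O(1/\omega).$$

For the last bound, integrate by parts:

$$\nabla^2\mu(y)(a,b)=-\mathbb E\big[\langle\nabla\operatorname{med}(y+\zeta),a\rangle\langle S,b\rangle\big],$$

where $S$ is the gradient of the logarithm of the density of $\zeta$, evaluated at $\zeta$. The coordinates of $S$ are independent and centered, with variance $O(\omega^{-2})$, so the Cauchy–Schwarz inequality applies.

Choose a smooth $q:R\to R$ with $q(0)=q'(0)=0$ and $0\le q''\le1$, such that $q''=1$ on $[-5\theta,5\theta]$ and $q''=0$ outside $[-6\theta,6\theta]$. The first function is

$$\psi_1(y):=2N\,q(\mu(y)).$$

Since $|q'|\le6\theta$, we have

$$|\psi_1|\le12N\theta|\mu|,\qquad\|\nabla\psi_1\|\le12N\theta,\qquad\|\nabla^2\psi_1\|=O(N^2). \tag{4}$$

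Moreover $\nabla^2\psi_1(y)(w,w)=2q''(\mu(y))$. This is nonnegative, and it equals $2$ when $|\operatorname{med}y|\le4\theta$.

The second function supplies curvature where the median is large. Let $Z$ be the set of vectors with at most $k$ coordinates greater than $3\theta$. The distance $d$ to $Z$ satisfies

$$d(y)^2=\sum_{i\le3k+1}(y_{(i)}-3\theta)_+^2 . \tag{5}$$

We regularize it in the manner of Lasry and Lions [13]:

$$K(y):=\sup_{z\in R^N}\{d(y+z)^2-2\|z\|^2\}.$$

Clearly $K=0$ on $Z$. The function $\Gamma:=2\|\cdot\|^2-d^2$ is the sum of $\|\cdot\|^2$ and a convex function, so its conjugate $\Gamma^*$ has a $\frac12$-Lipschitz gradient. As $K(y)=\Gamma^*(4y)-2\|y\|^2$, the gradient of $K$ is 12-Lipschitz.

Translation along $w$ preserves the order of the coordinates. By (5), $d^2$ is convex along $w$, and hence so is $K$. Since $d$ is nondecreasing in each coordinate, the supremum defining $K$ may be restricted to $z\ge0$. If $\operatorname{med}y>3\theta$ and $z\ge0$, then at least $k+1\ge N/4$ terms of (5) are positive at $y+z$. Consequently $t\mapsto K(y+tw)-t^2/4$ is convex on the half-line where $\operatorname{med}(y+tw)>3\theta$.

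Put

$$\psi_2(y):=4\,\mathbb E\big[K(y+\zeta)+K(-y+\zeta)\big].$$

This function is smooth and $\|\nabla^2\psi_2\|\le96$. Its second derivative along $w$ is nonnegative, and it is at least $2$ when $|\operatorname{med}y|>4\theta$. Therefore

$$\nabla^2(\psi_1+\psi_2)(y)(w,w)\ge2\quad\text{for all }y\in R^N. \tag{6}$$

*Step 2. A random problem.* Fix disjoint sets $I_1,\dots,I_N\subseteq\{1,\dots,n\}$, each with $\lfloor n/N\rfloor\ge n/(2N)$ elements. For each $j$, draw $i_j\in I_j$ and $o_j\in\{\omega,2\omega,\dots,N\omega\}$ uniformly, all choices being independent. Define

$$Y(x):=(x_{i_j}+o_j)_{j\le N}.$$

Let $\chi(x)$ be a fixed smooth function of $\|x\|^2$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge3/2$. Set

$$\varphi(x):=\sqrt{1+\|x\|^2}-\chi(x)(\psi_1+\psi_2)(Y(x)),\qquad f:=10\varepsilon\,\varphi\,e .$$

Call $x$ *quiet* if $|x_{i_j}|>\theta$ for at most $k$ indices $j$. If $x$ is quiet and $\|x'-x\|\le\theta/2$, then $\pm Y(x')+\zeta\in Z$. Thus

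$$\psi_2\circ Y\ \text{vanishes in a neighborhood of every quiet point.} \tag{7}$$

The origin is quiet. Hence $\chi\cdot(\psi_2\circ Y)$ and its first two derivatives are $O(1)$. By (4), the function $\chi\cdot(\psi_1\circ Y)$ and its gradient are $O(N\theta)$, and its Hessian is $O(N^2)$. Over a distance $t$, its gradient therefore varies by at most a constant times

$$\min\{N\theta,N^2t\}\le N^{1+\alpha}\theta^{1-\alpha}t^\alpha\le t^\alpha .$$

So $\|\nabla\varphi\|$, the $\alpha$-Hölder constant of $\nabla\varphi$, and $\varphi(0)-\inf\varphi$ are all $O(1)$. It follows that $f\in\mathcal F_\alpha$ if $c_0$ is small.

*Step 3. A point $x$ that is quiet, or satisfies $\|x\|>2$, is not stationary.* Put $p:=x/\sqrt{1+\|x\|^2}$. By (7) and the bounds just obtained,

$$\|\nabla\varphi(y)-p\|=O(\delta+N\theta)\quad\text{on }B(x,\delta).$$

Choose $c_1$ and $c_0$ so small that the left side is at most $0.01$. We test (1) with $\partial^2f(y)=\{\nabla^2f(y)\}$.

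If $\|p\|\ge0.15$, take $u=0$ and $v=-p/\|p\|$. The left side of (1) is then at most $-1.4\varepsilon$.

If $\|p\|<0.15$, then $\chi=1$ and $\|\nabla\varphi\|\le0.16$ on $B(x,\delta)$. Take $v=0$, and let $u$ have entries $N^{-1/2}$ at the places $i_j$ and $0$ elsewhere. By (6), $\nabla^2\varphi(y)(u,u)\le-1$ on this ball. The left side of (1) is at most $-10\varepsilon+\beta(1.6\varepsilon)^2<-\varepsilon$. In both cases (1) fails.

*Step 4. What a quiet query reveals.* For an integer $b$, let $V_b:=[(b-5)\omega,(b+5)\omega]$, and define the list

$$L(x,b):=\{(j,i_j,o_j):Y(x)_j\in V_b\}.$$

Let $x$ be quiet, and put

$$b:=\lfloor\operatorname{med}Y(x)/\omega\rfloor,\qquad a:=\#\{j:Y(x)_j<(b-5)\omega\}. \tag{8}$$

Then $|b|\le2N$ and $0\le a\le N$, so the pair $(a,b)$ has at most $10N^2$ possible values.

Suppose $\|y-Y(x)\|_\infty\le2\omega$. Then $\operatorname{med}y\in[(b-2)\omega,(b+3)\omega]$. Every $j$ with $Y(x)_j$ below $V_b$ has $y_j<\operatorname{med}y$, and every $j$ with $Y(x)_j$ above $V_b$ has $y_j>\operatorname{med}y$. Hence $\operatorname{med}y$ is the $(2k+1-a)$-th smallest of the coordinates $y_j$ whose indices appear in $L(x,b)$.

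Apply this to $y=Y(x')+\zeta$ with $\|x'-x\|\le\omega$, and use (7). We obtain a formula for the germ of $f$ at $x$ in terms of $x$, $a$, $b$ and $L(x,b)$ alone. At points with $\|x\|>2$ the germ is known in advance.

*Step 5. With high probability, all queries of norm at most 2 are quiet.* Consider first a deterministic method. Count its output as a last query, so that there are $Q$ queries $x^1,\dots,x^Q$. We may assume $Q\le N/22$.

Fix any sequence $\sigma=(a_t,b_t)_{t\le Q}$ of possible pairs. Define a simulated run as follows. A query with $\|x^t\|>2$ receives the known germ. Any other query is answered by the formula of Step 4, applied to $a_t$, $b_t$ and the true list $L(x^t,b_t)$. The run stops if this formula or the method's next move is undefined. Let $E_\sigma$ be the event that the simulated run produces a point of norm at most $2$ that is not quiet.

If the real run produces such a point, then up to the first one it coincides with the simulated run whose pairs are given by (8). So $E_\sigma$ occurs for some $\sigma$, and it suffices to estimate $\mathbb P(E_\sigma)$ for each fixed $\sigma$.

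Call $j$ *exposed* once it has appeared in a list. The lists received before step $t$ determine $x^1,\dots,x^t$. Prescribing these lists imposes a separate condition on each pair $(i_j,o_j)$, so the pairs remain conditionally independent. For an unexposed $j$, the condition is that the pair avoids fewer than $Q$ sets of the form

$$\{(i,o):x^s_i+o\in V_{b_s}\}.$$

Each of these has prior probability at most $11/N$. The conditional law of an unexposed pair is therefore at most twice its prior law.

In particular, at each step the unexposed indices become exposed independently, each with conditional probability at most $22/N$. If $D$ is the total number exposed during the run, then $\mathbb E\exp D\le\exp(38Q)$. Hence

$$\mathbb P(D>k/2)\le\exp(38Q-k/2).$$

A vector $x^t$ of norm at most $2$ has at most $4/\theta^2=4n/900$ coordinates of modulus greater than $\theta$. Let $D_t$ count the indices $j$ that are unexposed before step $t$ and satisfy $|x^t_{i_j}|>\theta$. Conditionally on the past, $D_t$ is a sum of independent indicators with mean at most

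$$2\cdot\frac{4n}{900}\cdot\frac{2N}{n}\le0.09\,k .$$

Thus $\mathbb E\exp D_t\le\exp(0.16k)$, and $\mathbb P(D_t>k/2)\le\exp(-k/3)$.

The event $E_\sigma$ requires $D>k/2$ or $D_t>k/2$ for some $t$. Summing over $\sigma$ and using Step 3, we find that the method succeeds with probability at most

$$(10N^2)^Q\big(\exp(38Q-k/2)+Q\exp(-k/3)\big).$$

Since $k\ge N/5$, this is at most $1/10$ when $N$ is large and $Q\le c_2N/\log N$, for a small absolute constant $c_2$. By (3), the number of queries in the theorem meets this requirement if $c_0$ is small.

For a randomized method, apply this bound to each value of the seed and average. On at least one of the finitely many maps $f$, the probability of success is at most $1/10$. □

The part of (1) with $u=0$ can be satisfied on $\mathcal F_\alpha$ at a cost independent of $n$, by applying [18] to $\langle\lambda,f\rangle$ for a fixed $\lambda\in\Lambda$. The growth in Theorem 3.1 is thus caused by the second-order condition.

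## 4. A sufficient number of evaluations

We begin with one objective.

**Theorem 4.1.** *Let $\varphi:R^n\to R$ be of class $C^1$, with $\|\nabla\varphi\|\le G$ and $\varphi(x_0)-\inf\varphi\le\Delta$. Let $G\ge1$ and $0<\delta,\varepsilon\le1$, and put $\ell:=\log\big(2nG/(\delta\varepsilon)\big)$. There is a randomized method which, given $x_0$ and these parameters, uses*

$$O\!\left(\frac{(\Delta+G\delta)\,G^2}{\varepsilon^3\delta^4}\;n\,\ell^3\right)$$

*evaluations of $\varphi$ and $\nabla\varphi$. Its output $x$ always satisfies $\varphi(x)\le\varphi(x_0)+2G\delta$, and it is strongly $(\delta,\varepsilon)$-stationary with probability at least $4/5$.*

*Proof.* Let $z$ denote a standard Gaussian vector. For a positive definite matrix $A$, put $\varphi_A(y):=\mathbb E\,\varphi(y+A^{1/2}z)$. With a large absolute constant $c_3$, set

$$r:=\frac{\delta}{\sqrt{c_3\ell}},\qquad s:=\frac r{\sqrt n},\qquad\eta:=\frac{\varepsilon r^2}{400\,nG^2},\qquad T:=\Big\lceil\frac{100\log(n+1)}{\eta\varepsilon}\Big\rceil .$$

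Progress will be measured by $\Phi:=\varphi_{s^2I}$, which satisfies $|\Phi-\varphi|\le Gr$.

*Step 1. One move from a point $x$.* Start with the vector $v_1=0$ and the symmetric matrix $S_1=0$. For $t=1,\dots,T$, put

$$W_t:=\frac{\exp S_t}{1+\operatorname{tr}\exp S_t}.$$

Draw a fresh $\tau$, uniform on $[0,1]$, and a fresh $z$. Set

$$A:=s^2I+\tau^2r^2W_t,\qquad y:=x+\tfrac12\tau^2r^2v_t,\qquad\xi:=A^{1/2}z,\qquad p_t:=\tau\nabla\varphi(y+\xi).$$

Let $X_t$ be the unique solution, necessarily symmetric, of the Lyapunov equation

$$AX_t+X_tA=p_t\xi^T+\xi p_t^T . \tag{9}$$

Let $v_{t+1}$ be the projection of $v_t-p_t/(G\sqrt T)$ on the closed unit ball. Let $S_{t+1}:=S_t+\min\{-\eta X_t,1\}$, the minimum being applied to the eigenvalues.

After the $T$ rounds, choose $t\in\{1,\dots,T\}$ uniformly, draw a fresh $z$, and set

$$x^+:=x+rW_t^{1/2}z+\tfrac12r^2v_t .$$

*Step 2. Properties of $X_t$.* Gaussian integration by parts gives $\mathbb E[\nabla\varphi(y+\xi)\xi^T]=\nabla^2\varphi_A(y)A$. By (9), conditionally on $\tau$ and the earlier rounds,

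$$\mathbb E\,p_t=\tau\nabla\varphi_A(y),\qquad\mathbb E\,X_t=\tau\nabla^2\varphi_A(y). \tag{10}$$

By the heat equation, the derivative of $\varphi_A(y)$ with respect to $\tau$ is

$$\tau r^2\big(\langle\nabla\varphi_A(y),v_t\rangle+\operatorname{tr}W_t\nabla^2\varphi_A(y)\big).$$

Integrating over $[0,1]$ and averaging over $t$, we get

$$\mathbb E\,\Phi(x^+)-\Phi(x)=\frac{r^2}T\sum_{t=1}^T\mathbb E\big[\langle p_t,v_t\rangle+\operatorname{tr}W_tX_t\big]. \tag{11}$$

Take an orthonormal eigenbasis of $A$, with eigenvalues $a_i$, and omit the index $t$. Equation (9) reads $X_{ij}=(p_i\xi_j+p_j\xi_i)/(a_i+a_j)$. Hence

$$\operatorname{tr}AX^2=\frac12\sum_{i,j}\frac{(p_i\xi_j+p_j\xi_i)^2}{a_i+a_j}\le2\sum_{i,j}\frac{p_i^2\xi_j^2}{a_j}\le2\tau^2G^2\|z\|^2 .$$

Since $A\succeq\tau^2r^2W_t$ and $A\succeq s^2I$, it follows that

$$\mathbb E\operatorname{tr}W_tX_t^2\le\frac{2nG^2}{r^2},\qquad\eta\|X_t\|\le b\,\frac{\|z\|}{\sqrt n},\quad\text{where } b:=\frac{\sqrt2\,\eta nG}r\le\frac12 . \tag{12}$$

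For $a\ge0$ one has $(ba-1)_+\le b^2(a-1)^2/(4(1-b))\le b^2(a^2-1)^2/2$. The variance of $\|z\|^2/n$ is $2/n$, so

$$\mathbb E(\eta\|X_t\|-1)_+\le\frac{b^2}n=\frac{2\eta^2nG^2}{r^2}. \tag{13}$$

*Step 3. Comparison with a fixed pair.* Fix $v$ with $\|v\|\le1$ and $U\succeq0$ with $\operatorname{tr}U\le1$. We follow the standard arguments of [19] and [1, 17]. Summing the inequalities

$$\|v_{t+1}-v\|^2\le\|v_t-v\|^2-\frac{2\langle p_t,v_t-v\rangle}{G\sqrt T}+\frac1T$$

gives

$$\frac1T\sum_t\langle p_t,v_t-v\rangle\le\frac G{\sqrt T}\le\frac\varepsilon{100}.$$

Put $Z_t:=1+\operatorname{tr}\exp S_t$. The Golden–Thompson inequality [2, Section IX.3] states that $\operatorname{tr}\exp(S+S')\le\operatorname{tr}(\exp S\exp S')$ for symmetric $S,S'$. Also, $\exp(\min\{a,1\})\le1+a+a^2$ for every real $a$. Therefore

$$\log Z_{t+1}\le\log Z_t-\eta\operatorname{tr}W_tX_t+\eta^2\operatorname{tr}W_tX_t^2 .$$

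On the other hand, $Z_1=n+1$ and

$$\log Z_{T+1}\ge\operatorname{tr}US_{T+1}\ge-\eta\sum_t\operatorname{tr}UX_t-\sum_t(\eta\|X_t\|-1)_+ .$$

Together with (12) and (13), these inequalities yield

$$\frac1T\sum_t\mathbb E\operatorname{tr}(W_t-U)X_t\le\frac{\log(n+1)}{\eta T}+\frac{4\eta nG^2}{r^2}\le\frac{2\varepsilon}{100}.$$

Substituting in (11), we obtain

$$\mathbb E\,\Phi(x^+)-\Phi(x)\le r^2\Big(\frac{3\varepsilon}{100}+\frac1T\sum_t\mathbb E\big[\langle p_t,v\rangle+\operatorname{tr}UX_t\big]\Big). \tag{14}$$

*Step 4. Choice of the pair.* Call $x$ *bad* if it is not strongly $(\delta,\varepsilon)$-stationary. For bad $x$, the convex set of pairs $(p_\rho,H_\rho)$ with $\rho$ supported in $B(x,\delta)$ is disjoint from the open convex set

$$\{(p,H):\|p\|<\varepsilon,\ H\succ-\varepsilon I\}.$$

Separation gives $v$ and $U\succeq0$, with $\|v\|+\operatorname{tr}U=1$, such that

$$\mathcal L(\rho):=\int\big(\rho\langle\nabla\varphi,v\rangle-\langle\nabla\varphi,U\nabla\rho\rangle\big)\le-\varepsilon$$

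for all these densities $\rho$.

Fix $\tau$ and the earlier rounds, and let $\gamma$ be the Gaussian density of $y+\xi$. Then

$$\mathcal L(\gamma)=\langle\nabla\varphi_A(y),v\rangle+\operatorname{tr}U\nabla^2\varphi_A(y).$$

We have $\|y-x\|<\delta/4$, $\operatorname{tr}A\le2r^2$ and $\operatorname{tr}A^{-1}\le n^2/r^2$. Jensen's inequality gives $\mathbb E\exp(\|\xi\|^2/(4\operatorname{tr}A))\le\sqrt2$, whence

$$q:=\mathbb P(\|\xi\|>\delta/4)\le\sqrt2\exp(-c_3\ell/128).$$

Take a smooth $\chi$ with $0\le\chi\le1$, supported in $B(x,\delta)$, equal to $1$ on $B(x,\delta/2)$, and with $\|\nabla\chi\|\le4/\delta$. Then $\mathcal L(\chi\gamma)\le-\varepsilon(1-q)$. By the Cauchy–Schwarz inequality,

$$|\mathcal L((1-\chi)\gamma)|\le G\Big(q+\frac{4q}\delta+\frac{n\sqrt q}r\Big)\le\frac{6Gn\sqrt q}r .$$

For large $c_3$, the last quantity is at most $\varepsilon/4$ and $q\le1/4$. Thus $\mathcal L(\gamma)\le-\varepsilon/2$. By (10), each expectation on the right of (14) is at most $-\varepsilon/4$.

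If $x$ is not bad, use (14) with $v=0$ and $U=0$. In all cases,

$$\mathbb E\,\Phi(x^+)-\Phi(x)\le\varepsilon r^2\Big(\frac3{100}-\frac14\,\mathbf 1_{\{x\text{ is bad}\}}\Big). \tag{15}$$

*Step 5. Iteration.* Let $R:=\lceil50(\Delta+Gr)/(\varepsilon r^2)\rceil$. For $0\le i<R$, put $x_{i+1}:=x_i^+$ if $\varphi(x_i^+)\le\varphi(x_0)+2Gr$, and $x_{i+1}:=x_0$ otherwise. Since $|\Phi-\varphi|\le Gr$, we always have $\Phi(x_{i+1})\le\Phi(x_i^+)$. Moreover $\Phi(x_0)-\inf\Phi\le\Delta+Gr$. Summing (15) gives

$$\frac1R\sum_{i<R}\mathbb P(x_i\text{ is bad})\le\frac{12}{100}+\frac{4(\Delta+Gr)}{R\varepsilon r^2}\le\frac15 .$$

Output $x_i$ for a uniformly chosen $i<R$. The number of evaluations is $R(T+1)+1$, which has the stated order. □

**Corollary 4.2.** *Fix $C$, $e$, and parameters $\alpha,\delta,\varepsilon,\beta$ as in Theorem 3.1. Let $Q_\alpha(n)$ be the least number of queries with which a randomized local method finds a $(\delta,\varepsilon,\beta)$-stationary point of every $f\in\mathcal F_\alpha$ with probability at least $2/3$. Then, for large $n$,*

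$$c_0\,\frac{n^{(1-\alpha)/(2+2\alpha)}}{\log n}\le Q_\alpha(n)\le c'\,n\log^3n,$$

*where $c'$ depends only on $\kappa$, $\delta$ and $\varepsilon$.*

*Proof.* The first inequality is Theorem 3.1. For the second, fix $\lambda\in\Lambda$ and apply Theorem 4.1 to $\langle\lambda,f\rangle$, with $x_0=0$, $G=\kappa$ and $\Delta=1$. Lemma 2.4 with $P$ linear gives (1), even with $\beta=0$. □

Fixed weights may lead to a point that is much worse than the starting point in some objective. The next result controls this, and also covers the constrained problem

$$\text{(CP)}\qquad\min f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,$$

where $g:R^n\to R^k$ and $h:R^n\to R^l$.

**Theorem 4.3.** *Let $x_0$ be feasible for* (CP). *Assume that $F:=(f-f(x_0),g,h)$ is of class $C^1$, and that $\|\nabla F\|\le G$ and $f\ge_Cf(x_0)-\Delta e$ on $R^n$. Let $G,\beta\ge1$ and $0<\delta,\varepsilon\le1$. Let $\lambda(y)$ be the projection of $\beta F(y)$ on*

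$$D:=\Lambda\times\{(\mu,\nu)\in R^k_+\times R^l:\|\mu\|^2+\|\nu\|^2\le\beta\}.$$

*There is a randomized method whose output $x$ satisfies*

$$f(x)\le_Cf(x_0)+\frac{\kappa^2}\beta\,e,\qquad\|(g(x)_+,h(x))\|\le\frac{\Delta+2\kappa^2}{\sqrt\beta},$$

*and satisfies the second-order multiplier rule* (2) *with probability at least $4/5$. It uses at most $\Pi\,n\log^3(2n)$ evaluations of $F$ and $\nabla F$, where $\Pi$ is a universal polynomial in $G,\Delta,\kappa,\beta,1/\delta,1/\varepsilon$.*

*Proof.* Put

$$P(z):=\max_{\lambda\in D}\Big\{\langle\lambda,z\rangle-\frac{\|\lambda\|^2}{2\beta}\Big\},\qquad\varphi:=P\circ F .$$

The gradient $\nabla P(z)$ is the projection of $\beta z$ on $D$. It is $\beta$-Lipschitz, and $\|\nabla\varphi\|\le G':=G\sqrt{\kappa^2+\beta}$. Feasibility of $x_0$ gives $\varphi(x_0)\le0$.

Write $\sigma(y):=\max_{\xi\in\Lambda}\langle\xi,f(y)-f(x_0)\rangle\ge-\Delta$ and $d(y):=\|(g(y)_+,h(y))\|$. Choosing $(\mu,\nu)=0$, or $(\mu,\nu)=\sqrt\beta\,(g_+,h)/d$ when $d>0$, we get

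$$\varphi\ge\sigma-\frac{\kappa^2}{2\beta}+\Big(\sqrt\beta\,d-\frac12\Big)_+ . \tag{16}$$

In particular $\varphi(x_0)-\inf\varphi\le\Delta+\kappa^2$.

Apply Theorem 4.1 with the radius $\min\{\delta,1/(4\beta G')\}$. The output has $\varphi(x)\le1/(2\beta)\le\kappa^2/(2\beta)$. By (16), $\sigma(x)\le\kappa^2/\beta$ and $\sqrt\beta\,d(x)\le\Delta+2\kappa^2$. Since $f(x)-f(x_0)\le_C\sigma(x)e$, the two estimates follow. Lemma 2.4 gives (2). □

The multiplier $\lambda(y)$ varies by at most $2\beta G\delta$ over $B(x,\delta)$. Its component attached to $g_i$ vanishes wherever $g_i(y)\le0$.

## 5. Example

For $C^{1,1}$ functions, generalized Hessians can be built from the Hessians existing outside any null set. The following example shows why Definition 2.3 uses averaged Hessians instead.

Let $c$ be the Cantor function, extended to $R$ by $c(t+1)=c(t)+1$, and put

$$\varphi(x):=\int_0^x(c(t)-t)\,dt .$$

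The integrand is odd and periodic. Hence $\varphi$ is bounded, and $\varphi'$ is bounded and Hölder continuous of exponent $\log2/\log3$. On an open set of full measure, $\varphi''=-1$. The Hessians at these points have convex hull $\{-1\}$ over every ball. For $\varepsilon<1$, a second-order test based on them would reject every point, including the local minimizer $0$.

The averaged Hessians are

$$H_\rho=\int\rho\,dc-1 .$$

Let $\rho_0$ be an even smooth density with compact support, positive on $[-1,1]$, and put $\rho_j(t):=3^j\rho_0(3^jt)$. Then $p_{\rho_j}=0$. Since $c(3^{-j})=2^{-j}$,

$$H_{\rho_j}\ge2\,(3/2)^j\min_{[-1,1]}\rho_0-1\longrightarrow\infty .$$

So $0$ is strongly $(\delta,\varepsilon)$-stationary for all $\delta,\varepsilon>0$. The averaged Hessians over $B(0,\delta)$ fill the half-line $[-1,\infty)$, whose recession cone is nontrivial, as in the setting of [7]. Theorem 4.1 applies to this function unchanged.
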